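\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bbm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Dkl}{\mathrm{D_{KL}}}
\newcommand{\ov}[2]{\langle #1\rangle_{#2}}
\allowdisplaybreaks

\begin{document}
\title{Informational Bandits with Memory:\\ Regret, Redundancy and the Price of Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the informational multi-armed bandit problem, a player reads one symbol per round from one of $K$ sources, and its unobserved reward is the self-information of that symbol. Existing guarantees require memoryless and mutually independent sources. This paper removes both requirements. For classes of sources that have a universal code with redundancy $O(n^{\beta})$ on blocks of length $n$, the worst-case minimax regret over $T$ rounds is determined up to logarithmic factors. It is $T^{\max\{1/2,\beta\}}$ if the sources are independent, and $T^{\max\{2/3,\beta\}}$ if they may depend on each other. The upper bounds need neither stationarity nor mixing, and the lower bounds hold for stationary sources. For dependent sources, the optimal rate is obtained by nesting posterior sampling on all time scales. Finally, if memory is unrestricted, the regret can be linear even with only $K$ candidate laws. The player can then still collect a fraction $K/(2K-1)$ of the information of the best slowly switching schedule, and this constant is optimal for every $K$.
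\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a player repeatedly picks one of $K$ arms, learns only about the arm it picked, and is compared with the best fixed arm \cite{lai,auer}. Weinberger and Yemini \cite{wy} proposed the \emph{informational} MAB (IMAB), in which the arms are information sources and reading a symbol earns its self-information. This reward depends on the unknown law of the source, so the player never sees it. For memoryless and mutually independent sources, they bounded the regret of algorithms built on confidence intervals for entropy.

Sensors, logs and text streams have memory, and they often report the same events with different delays. This creates two difficulties. First, entropy can no longer be estimated reliably. A stationary Markov source may, with probability $1/2$, spend the whole horizon in a silent state, and then its output says nothing about the entropy it produces elsewhere. Second, information that has been read once is worthless when it is read again. Let $A(t),B(t)$ be independent fair bits, and consider
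\begin{equation}
X_1(t)=\big(A(t),B(t-1)\big),\qquad X_2(t)=\big(B(t),A(t-1)\big).\label{eq:echo}
\end{equation}
Each source is memoryless and yields two bits per round, but a player that alternates between them collects one bit per round. The value of an arm thus depends on the player's earlier choices.

We ask how much information can be collected from such sources. Our algorithms use the length of a universal code in place of a confidence interval, and the answer is expressed through the redundancy of that code.

\paragraph*{Main contributions and paper outline}
Sec.~\ref{sec:model} formulates the IMAB problem for general sources. Our main result concerns classes whose redundancy on blocks of length $n$ is $O(n^\beta)$, with $0<\beta<1$. Up to logarithmic factors, the largest minimax regret of such a class is
\begin{equation}
T^{\max\{1/2,\,\beta\}}\ \text{ for independent sources},\qquad T^{\max\{2/3,\,\beta\}}\ \text{ for dependent sources}.\label{eq:main}
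\end{equation}
In both cases the cost is that of compression plus that of exploration, and dependence raises the latter from $T^{1/2}$ to $T^{2/3}$. Ordinary bounded rewards show no such effect, since they allow regret $O(\sqrt T)$ under any joint law \cite{auer}.

Sec.~\ref{sec:alg} presents a generic algorithm with code-length rewards, and Sec.~\ref{sec:ind} uses it to settle the independent case. Sec.~\ref{sec:dep}, the core of the paper, settles the dependent case. The usual approach of holding an arm for a fixed number of rounds gives a larger exponent than \eqref{eq:main} for every $\beta\in(0,1)$. We instead explore on all time scales at once, letting short probes interrupt long ones. Sec.~\ref{sec:ratio} drops all restrictions on memory and determines the optimal competitive ratio $K/(2K-1)$. Sec.~\ref{sec:summary} summarizes the paper. The proofs are in the appendices.

\paragraph*{Related work}
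Bandits with information functionals as objectives appear in \cite{wy,functional,egger,yavas}, all with memoryless arms. Restless bandits \cite{tekin,ortner} allow memory, but have observed rewards. Guarantees for entropy-rate estimation depend on mixing \cite{rate}, whereas guarantees for prediction can be derived from redundancy without it \cite{hjw}. Our results are in the spirit of the latter. We use the pointwise redundancy of Shtarkov \cite{shtarkov}; classes with power-law redundancy were studied by Csisz\'ar and Shields \cite{cs}.

The effect in \eqref{eq:echo} acts as a switching cost. For bandits with switching costs, batching gives regret $O(T^{2/3})$ \cite{arora}, and Dekel, Ding, Koren and Peres \cite{ddkp} proved a matching lower bound using multiscale noise. Our $T^{2/3}$ lower bound adapts their idea to hidden entropy rewards and to a class of small redundancy. Our upper bound for dependent sources draws on the information-theoretic analysis of posterior sampling \cite{rvr}, its use through minimax duality \cite{bdkp}, lazy coupling of random choices \cite{kv,angel}, multilevel Monte Carlo \cite{giles}, and Shearer-type inequalities \cite{mt}. The new elements are the nested policy and the two estimates that control it, Propositions~\ref{prop:splice} and~\ref{prop:ts}.

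The ratios $1/2$ and $K/(2K-1)$ are familiar from submodular allocation with a value oracle \cite{fnw,ds,ity}, and Soma \cite{soma} obtained the latter in a repeated game. We attain $K/(2K-1)$ in a single pass with no oracle, and show that it is optimal in our model. The converse hides the useful symbols among decoys, as does the streaming lower bound of \cite{nf}.

\section{Problem Formulation}\label{sec:model}

We begin with notation. Logarithms are natural unless a base is shown, $[n]:=\{1,\ldots,n\}$, and $c,C$ denote positive universal constants whose values may change. Entropy, mutual information and Kullback--Leibler divergence are denoted by $H$, $\MI$ and $\Dkl$.

There are $K\ge2$ sources over an alphabet $\mathcal X$ of size $S\ge 2$, and a known horizon $T$. Source $i$ emits $X_i(t)$ at round $t$, whether or not it is read. The array $X=(X_i(t))_{i\in[K],t\in[T]}$ has a joint probability mass function (PMF) $P$, and the player knows only a class $\mathcal P$ that contains $P$. For an interval $J\subseteq[T]$, we write $X(J)$ for the symbols of all the sources in $J$, and $J^-$ for the set of rounds that precede $J$. For a sequence of arms $a=(a(t))_t$, we write $X_a:=(X_{a(t)}(t))_t$ for the string that it reads, and $X_a(J)$ for the part of this string in $J$. An arm is identified with a constant sequence. A deterministic sequence of arms is called a \emph{schedule}.

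The player has a random seed $U$ that is independent of $X$. At round $t$ it chooses an arm $I(t)$ as a function of $U$ and of its earlier observations, and observes $Y(t):=X_{I(t)}(t)$. Its reward is the self-information, under $P$, of this symbol given those that it has already read. The rewards add up to $-\log\P[Y\mid U]$, so the expected total reward is $H(Y\mid U)$. The pseudo-regret and the minimax regret are
\begin{equation}
R(T,P):=\max_{i\in[K]}H(X_i)-H(Y\mid U),\qquad R^*(T,\mathcal P):=\inf_{\text{policies}}\ \sup_{P\in\mathcal P}R(T,P).
\end{equation}
We denote a maximizing arm by $i^*$, and the number of plays of arm $i$ by $N_i(T)$. For memoryless independent sources, $R(T,P)$ is exactly the pseudo-regret of \cite{wy}.

\begin{defn}
Let $\rho$ be a nondecreasing function with $\rho(1)\ge1+\log S$. The class $\mathcal P$ has \emph{block redundancy} $\rho$ if for every interval $J\subseteq[T]$ there is a PMF $Q_J$ such that
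\begin{equation}
P\big(x(J)\mid x(J^-)\big)\le e^{\rho(|J|)}\,Q_J\big(x(J)\big)\label{eq:red}
\end{equation}
for all $P\in\mathcal P$ and all $x$ with $P(x(J^-))>0$.
\end{defn}

In words, a code that knows neither the law nor the past loses at most $\rho(n)$ nats on a block of length $n$. If the class is closed under shifting time and conditioning on the past, this is the classical pointwise redundancy \cite{shtarkov}. The lower bound on $\rho(1)$ is a normalization.

\begin{prop}\label{prop:ex}
The following classes have the stated block redundancy.
\begin{enumerate}
\item[(a)] Independent time-homogeneous hidden Markov sources with $m$ states each: $\rho(n)=2K(m^2+mS)\log(n+1)$.
\item[(b)] Sources that observe a common time-homogeneous $m$-state Markov chain through independent memoryless channels: $\rho(n)=2(m^2+mKS)\log(n+1)$.
\item[(c)] Processes on $\mathcal X^K$ with a time-homogeneous kernel $g$ such that $g(x\mid u)\le\exp(\lambda^k)\,g(x\mid u')$ whenever the pasts $u,u'$ agree in their last $k\ge1$ rounds, for a fixed $\lambda\in(0,1)$: $\rho(n)=O(n^\beta\log(2n))$, where $\beta=\log (S^K)/\log(S^K/\lambda)$.
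\end{enumerate}
In (a) and (b), all transition probabilities, channels and initial distributions are unknown and unrestricted.
\end{prop}

\section{Exponential Weights with Code-Length Rewards}\label{sec:alg}

Our first algorithm is Exp4 \cite{auer}, fed with code lengths. It takes as input a PMF $Q$ for the whole array $X$, and a finite set $\Sigma$ of at least two schedules. Let $q_{t,i}$ be the conditional PMF of $X_i(t)$ under $Q$, given the entries of $X$ read before round $t$. It is chosen arbitrarily if these entries have $Q$-probability zero. Define
\begin{equation}
g_t(i):=-\log\left(\frac{T\,q_{t,i}(X_i(t))+1/S}{T+1}\right)\in[0,b],\qquad b:=\log\big((T+1)S\big).
\end{equation}
The player can compute $g_t(i)$ for the arm that it plays. The algorithm maintains a PMF $w_t$ on the arms, samples from a PMF $p_t$, and uses payoffs $u_t$. We need two variants:
\begin{align}
\text{plain:}\quad&p_t(i)=w_t(i),&&u_t(i)=g_t(i);\\
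\text{flattened:}\quad&p_t(i)\propto\frac{w_t(i)}{w_t(i)+1-1/K},&&u_t(i)=\big(1-p_t(i)\big)g_t(i).\label{eq:flat}
\end{align}

\begin{algorithm}
\caption{Exponential weights with code-length rewards}\label{alg:ew}
\begin{algorithmic}[1]
\State \textbf{set} $\eta=\sqrt{\log|\Sigma|/(KTb^2)}$
\For{$t=1,\ldots,T$}
\State \textbf{set} $\mu_t(\sigma)\propto\exp\big(-\eta\sum_{s<t}\hat\ell_s(\sigma(s))\big)$ for $\sigma\in\Sigma$, and $w_t(i)=\mu_t\{\sigma:\sigma(t)=i\}$
\State \textbf{play} $I(t)\sim p_t$ and observe $Y(t)$
\State \textbf{set} $\hat\ell_t(i)=(b-u_t(i))/p_t(i)$ for $i=I(t)$, and $\hat\ell_t(i)=0$ for the other arms
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:ew}
In both variants, for every $P$ and every $\sigma\in\Sigma$,
\begin{align}
\E\sum_tu_t(\sigma(t))&\le\E\sum_{t,i}w_t(i)u_t(i)+2b\sqrt{KT\log|\Sigma|},\label{eq:ew1}\\
\E\sum_{t,i}p_t(i)g_t(i)&\le H(Y\mid U)+\Dkl(P\|Q)+1.\label{eq:ew2}
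\end{align}
\end{prop}

We denote the sum of the error terms by
\begin{equation}
\Gamma:=2b\sqrt{KT\log|\Sigma|}+\Dkl(P\|Q)+1 .
\end{equation}
Table~\ref{tab} lists the results of the next three sections.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|l|}
\hline
Sources&Assumption on the class&Policy&Optimal guarantee&Results\\\hline\hline
independent&$\rho(n)=O(n^\beta)$&Alg.~\ref{alg:ew}, plain&regret $T^{\max\{1/2,\beta\}}$&Thm.~\ref{thm:ind}, Prop.~\ref{prop:indlow}\\\hline
dependent&$\rho(n)=O(n^\beta)$&nested probing&regret $T^{\max\{2/3,\beta\}}$&Thms.~\ref{thm:low}, \ref{thm:main}\\\hline
dependent&$\sup_P\Dkl(P\|Q)=o(T)$&Alg.~\ref{alg:ew}, flattened&ratio $K/(2K-1)$&Thms.~\ref{thm:ratio}, \ref{thm:ratiolow}\\\hline
\end{tabular}
\vspace{0.1cm}
\caption{Summary of results. Regret is stated up to logarithmic factors. The ratio is relative to slowly switching schedules.}\label{tab}
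\end{table}

\section{Independent Sources}\label{sec:ind}

An expected code length never falls below the corresponding entropy. Code lengths therefore supply the optimism that confidence bounds supply in \cite{wy}, and their total excess on the symbols actually read is limited by \eqref{eq:ew2}.

\begin{thm}\label{thm:ind}
Assume that the plain variant of Algorithm~\ref{alg:ew} is run with the $K$ constant schedules. Then, for every $P$,
\begin{equation}
R(T,P)\le\Gamma+\sum_{t=1}^T\MI\big(X_{i^*}(t);X([t-1])\,\big|\,X_{i^*}([t-1])\big).\label{eq:ind}
\end{equation}
In particular, a class of independent sources with block redundancy $\rho$ satisfies
\[
R^*(T,\mathcal P)\le2b\sqrt{KT\log K}+\rho(T)+1 .
\]
\end{thm}

The sum in \eqref{eq:ind} is a directed information \cite{massey} from the other sources to the best one. It vanishes whenever their past does not help to predict the best source. For the hidden Markov sources of Proposition~\ref{prop:ex}(a), the regret is at most $\sqrt{KT}+K(m^2+mS)$ up to logarithmic factors, however slowly the chains mix. Neither the square-root term nor the redundancy can be removed in general.

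\begin{prop}\label{prop:indlow}
Let $K=S=2$ and $\beta\in(0,1)$. For every sufficiently large $T$ there is a class of independent stationary sources with block redundancy $2n^\beta$ and $R^*(T,\mathcal P)\ge cT^{\max\{1/2,\beta\}}$.
\end{prop}

\section{Dependent Sources}\label{sec:dep}

For dependent sources, the last term of \eqref{eq:ind} can be linear in $T$, as it is in \eqref{eq:echo}. We first show that the rate $\sqrt T$ is out of reach, and then attain the best possible rate.

\subsection{A Lower Bound}\label{subsec:low}

\begin{thm}\label{thm:low}
For every $K\ge2$ and $T\ge\max\{K,C\}$, there is a class of $K$ jointly stationary laws over an alphabet of size $2\cdot4^{\lceil\log_2K\rceil}$, with block redundancy $\rho(n)=C\log(2n)\log(2nK)$, such that
\[
R^*(T,\mathcal P)\ge cK^{1/3}\left(\frac{T}{\log T}\right)^{2/3}.
\]
\end{thm}

In this class, the only unknown is the identity of the best arm. A hidden process shared by the sources makes them hard to compare without switching, and every switch wastes a bit, as in \eqref{eq:echo}.

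\subsection{Nested Probing}\label{subsec:up}

A natural policy holds each arm for $n$ rounds and runs a bandit algorithm on the code lengths of these blocks. Its regret bound is of order $(T/n)\rho(n)+\sqrt{nT}$. For $\rho(n)=n^\beta$ this gives the exponent $(2-\beta)/(3-2\beta)$, which equals $4/5$ at $\beta=2/3$. Long blocks are needed to expose the redundancy of a source, whereas short blocks are needed to compare sources frequently. We therefore use all block lengths together.

By the minimax theorem, it suffices to handle an arbitrary finitely supported prior on $\mathcal P$. Let $\theta$ be the law drawn from this prior, and let $i^*=i^*(\theta)$ be its best arm. Put
\[
\kappa:=K\log K,\qquad n_k:=\lceil T/2^k\rceil,\qquad L:=\min\{k\ge0:n_k\le\kappa\}.
\]
For $0\le k\le L$, let $\mathcal B_k$ consist of the $n_k$ \emph{blocks} $((j-1)2^k,j2^k]\cap[T]$, $j\in[n_k]$, of \emph{level} $k$. Blocks of different levels are regarded as distinct, and they form a forest. The seed of a block $J\in\mathcal B_k$ consists of standard exponential variables $E_J(1),\ldots,E_J(K)$ and a \emph{mark} $\xi_J\sim\mathrm{Bernoulli}(\gamma_k)$, where
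\[
\gamma_k:=(\kappa/n_k)^{1/3}\ \text{ for }k<L,\qquad\gamma_L:=1 .
\]
All these variables are independent, and together they form $U$. A block is \emph{marked} if $\xi_J=1$. The following objects are defined by induction on $k$.
\begin{enumerate}
\item \emph{Knowledge.} For $t\in[T+1]$, consider the blocks of level below $k$ that end before round $t$. Let $\mathcal F^k_t$ be generated by their seeds and by the probes of the marked ones among them. Let $w^k_t(i):=\P[i^*=i\mid\mathcal F^k_t]$.
\item \emph{Posterior sampling.} For $t\in J\in\mathcal B_k$, let $a^k(t):=\argmin_iE_J(i)/w^k_t(i)$.
\item \emph{Interruptions.} For a sequence of arms $a$, let $\ov ak(t):=a^r(t)$, where $r$ is the lowest level below $k$ whose block containing $t$ is marked. If there is no such level, let $\ov ak(t):=a(t)$. This definition is also used for $k=L+1$.
\item \emph{Probes.} The \emph{probe} of $J\in\mathcal B_k$ is the string read by $\ov{a^k}k$ in $J$.
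\end{enumerate}
At round $t$, the \emph{nested probing} policy plays $a^r(t)$, where $r$ is the level of the lowest marked block that contains $t$. Equivalently, it plays $\ov a{L+1}$, which does not depend on $a$. It reads the probe of every marked block, so it can compute all the posteriors above. Note that level $k$ ignores whatever is learned at levels $k$ and higher. Its probes are therefore independent of its own marks, which is what the next proposition requires.

Consider a genie that plays $i^*$, but is interrupted by the levels below $k$. It collects
\[
V_k:=H\big(X_{\ov{i^*}k}\mid\theta,U\big),
\]
and the Bayesian regret of nested probing is $V_0-V_{L+1}$. For a sequence of arms $a$, let
\[
c_J(a):=-\log Q_J\big\{x(J):x_{a(t)}(t)=X_{a(t)}(t)\text{ for all }t\in J\big\}
\]
be the code length of the string that it reads in $J$. The shortfall of the probes of level $k$ is
\[
\Delta_k:=\sum_{J\in\mathcal B_k}\E\Big[c_J\big(\ov{i^*}k\big)-c_J\big(\ov{a^k}k\big)\Big].
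\]

\begin{prop}\label{prop:splice}
For $0\le k\le L$, it holds that $V_k-V_{k+1}\le\gamma_k\big(\Delta_k+2n_k\rho(2^k)\big)$.
\end{prop}

Thus a probe is charged only for the redundancy at its own length, although it cuts a much longer run in two. The next proposition bounds the shortfall by one term for each scale.

\begin{prop}\label{prop:ts}
For $0\le\ell\le L$, it holds that $\Delta_\ell\le18\,n_\ell\,\rho(2^\ell)+C\sum_{k<\ell}\rho(2^k)\,\kappa^{1/3}n_k^{2/3}$.
\end{prop}

Combining the two propositions gives the main upper bound.

\begin{thm}\label{thm:main}
Let $\mathcal P$ be any class with block redundancy $\rho$, and let $T\ge\kappa=K\log K$. Then
\begin{equation}
R^*(T,\mathcal P)\le C\kappa^{1/3}T^{2/3}\sum_{k\ge0:\ 2^k\le4T/\kappa}\frac{\rho(2^k)}{2^{2k/3}}.\label{eq:mainbound}
\end{equation}
\end{thm}

For $\rho(n)=An^\beta$, the bound is of order $A\kappa(T/\kappa)^{\max\{2/3,\beta\}}$, with an additional logarithm at $\beta=2/3$. For the sources of Proposition~\ref{prop:ex}(b), it is $C\kappa^{1/3}(m^2+mKS)T^{2/3}$, again with no mixing assumption. Theorem~\ref{thm:low} shows that the factor $\kappa^{1/3}T^{2/3}$ is tight up to logarithms. We may now state \eqref{eq:main} precisely.

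\begin{cor}\label{cor:main}
Fix $K\ge2$, $S\ge8$, $\beta\in(0,1)$ and a sufficiently large constant $A$. Let $R_{\rm dep}(T)$ be the supremum of $R^*(T,\mathcal P)$ over all classes with block redundancy $An^\beta$. Let $R_{\rm ind}(T)$ be the same supremum over classes of independent sources. Then, up to factors that do not depend on $T$,
\begin{align*}
T^{1/2}+T^\beta&\lesssim R_{\rm ind}(T)\lesssim T^{1/2}\log T+T^\beta,\\
(T/\log T)^{2/3}+T^\beta&\lesssim R_{\rm dep}(T)\lesssim T^{\max\{2/3,\beta\}}(\log T)^{\I[\beta=2/3]}.
\end{align*}
The same bounds hold if only jointly stationary sources are allowed.
\end{cor}

\section{Dependent Sources with Unrestricted Memory}\label{sec:ratio}

Block redundancy limits both the size of the class and the memory of its members. We now keep only the first limitation, in the form $\Dkl(P\|Q)=o(T)$. For a finite class, the uniform mixture $Q$ has $\Dkl(P\|Q)\le\log|\mathcal P|$, whatever the laws are. A uniformly chosen arm collects at least a fraction $1/K$ of the entropy of the best source. The next theorem guarantees more than one half for every $K$.

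\begin{thm}\label{thm:ratio}
Assume that the flattened variant of Algorithm~\ref{alg:ew} is run. Then, for every $P$,
\[
H(Y\mid U)\ge\frac K{2K-1}\Big[\max_{\sigma\in\Sigma}H(X_\sigma)-\Gamma\Big].
\]
\end{thm}

If $\Sigma$ consists of the schedules with at most $s$ switches, then $\log|\Sigma|\le(s+1)\log(KT)$. Hence, for fixed $K$ and $S$, we have $\Gamma=o(T)$ whenever $s=o(T/\log^3T)$ and $\Dkl(P\|Q)=o(T)$. The constant is optimal even when the numbers of laws and of switches stay bounded.

\begin{thm}\label{thm:ratiolow}
For every $K\ge2$ and $\epsilon>0$ there are $S$ and $W$ for which the following holds for infinitely many $T$. There is a class of $K^W$ laws such that under each of them, some schedule with fewer than $W$ switches has $H(X_\sigma)=T\log S$, while every policy satisfies
\[
H(Y\mid U)\le\Big(\frac K{2K-1}+\epsilon\Big)T\log S
\]
under at least one of them. If $\frac K{2K-1}$ is replaced by $\frac{K+1}{2K}$, one may take $W=1$. In particular, a class of $K$ laws can have linear minimax regret.
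\end{thm}

\section{Summary}\label{sec:summary}

We have extended the IMAB problem to sources with memory and mutual dependence, and determined the optimal regret exponent as a function of the redundancy exponent. For unrestricted memory, we have determined the optimal competitive ratio against slowly switching schedules.

Several questions remain open. The exponents are worst-case over classes of a given redundancy, and a specific class, such as that of Proposition~\ref{prop:ex}(b) with few states, may be easier. The minimax policy of Theorem~\ref{thm:main} is obtained by duality, and we do not know an efficient version of it. Its analysis uses pointwise redundancy, and does not cover classes that are redundant only in the mean. Finally, against constant schedules, we have only placed the optimal ratio between $K/(2K-1)$ and $(K+1)/(2K)$.

\appendices

\section{Proofs for Sections \ref{sec:model}--\ref{sec:ind}}

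\begin{proof}[Proof of Proposition~\ref{prop:ex}]
Let $n=|J|$, and take $Q_J(x(J))$ proportional to the supremum of $P(x(J)\mid x(J^-))$ over laws and pasts. It suffices to bound the sum of these suprema by $e^{\rho(n)}$.

In (b), conditioning on the past changes only the distribution of the first state in $J$. Group the pairs (state path, output) by the first state and by the transition and emission counts. There are at most $m(n+1)^{m^2+mKS}$ groups. The members of a group are equiprobable under every parameter, so their suprema sum to at most $1$. This proves (b). Applying the same bound to each source separately proves (a).

In (c), let $s=S^K$. Bound the first $k$ conditional probabilities by $1$, and replace $g$ in the others by a kernel of order $k$, at a total cost of at most $\exp(n\lambda^k)$. The same grouping bounds the logarithm of the sum by $n\lambda^k+k\log s+s^{k+1}\log(n+1)$. Take the least $k\ge1$ with $(s/\lambda)^k\ge n$.
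\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ew}]
By concavity, the numbers $w_t(i)/(w_t(i)+1-1/K)$ sum to at most $1$. Hence, in the flattened variant,
\begin{equation}
p_t(i)\ge\frac{w_t(i)}{w_t(i)+1-1/K}.\label{eq:pflat}
\end{equation}
In both variants, therefore, $p_t\ge w_t/2$. The standard inequality for exponential weights with nonnegative losses states that
\[
\sum_{t,i}w_t(i)\hat\ell_t(i)-\sum_t\hat\ell_t(\sigma(t))\le\frac{\log|\Sigma|}\eta+\frac\eta2\sum_{t,i}w_t(i)\hat\ell_t(i)^2 .
\]
Given the history and $X$, the arm $I(t)$ has law $p_t$. So $\hat\ell_t(i)$ has conditional mean $b-u_t(i)$ whenever $w_t(i)>0$, and $\E\sum_iw_t(i)\hat\ell_t(i)^2\le2Kb^2$. This gives \eqref{eq:ew1}.

The left side of \eqref{eq:ew2} equals $\E\sum_tg_t(I(t))$. For a fixed seed, let $P_Y$ and $Q_Y$ be the laws of $Y$ when $X\sim P$ and $X\sim Q$. Then $\sum_tg_t(I(t))\le-\log Q_Y(Y)+T\log(1+1/T)$. Now \eqref{eq:ew2} follows from $\Dkl(P_Y\|Q_Y)\le\Dkl(P\|Q)$.
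\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ind}]
The variable $g_t(i^*)$ is the code length of $X_{i^*}(t)$ under a PMF that is determined by $U$ and $X([t-1])$. Hence $\E g_t(i^*)\ge H(X_{i^*}(t)\mid X([t-1]))$. By Proposition~\ref{prop:ew},
\[
\sum_tH\big(X_{i^*}(t)\mid X([t-1])\big)\le H(Y\mid U)+\Gamma .
\]
The left side is $H(X_{i^*})$ minus the sum in \eqref{eq:ind}. For independent sources this sum vanishes, and $Q=Q_{[T]}$ gives $\Dkl(P\|Q)\le\rho(T)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:indlow}]
For $\beta\le1/2$, take memoryless Bernoulli sources with parameters $1/4$ and $1/4+c/\sqrt T$, in either order. The mixture of the two laws satisfies \eqref{eq:red} with $\log 2$ in the exponent. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$, so under one of them the worse arm is played at least $T/4$ times in expectation. The entropy gap is of order $1/\sqrt T$, which proves the claim.

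For $\beta>1/2$, let $B=\lceil T^{1-\beta}\rceil$. Source~1 is memoryless with entropy $(1-\frac1{2B})\log2$. Under $P_0$, source~2 emits fair bits. For $z=(z_0,\ldots,z_{T-1})\in\{0,1\}^T$, define $P_z$ as follows. Draw $\Theta$ uniformly from $\{0,\ldots,BT-1\}$. If $B$ divides $t+\Theta$, source~2 emits $z_{((t+\Theta)/B)\bmod T}$, and otherwise it emits a fair bit. These laws are stationary. With $Q_J$ the marginal of $P_0$, the ratio in \eqref{eq:red} is at most $2^{\lceil n/B\rceil}\le\exp(2n^\beta)$ for $n=|J|\le T$.

Now draw $z$ uniformly. Then $X$ has law $P_0$ and is independent of $\Theta$, since no coordinate of $z$ is used twice. So $\E N_2(T)$ is the same as under $P_0$, and a fraction $1/B$ of these plays, in expectation, read a coordinate of $z$. Therefore
\[
H(Y\mid U,z)\le H(\Theta)+H(Y\mid U,z,\Theta)=\log(BT)+H(X_1)-\frac{\log2}{2B}\E N_2(T).
\]
On the other hand, $R(T,P_0)=\frac{\log2}{2B}\E N_1(T)$. Hence $R(T,P_0)+\E_zR(T,P_z)\ge\frac{T\log2}{2B}-\log(BT)$, which is of order $T^\beta$.
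\end{proof}

\section{Proofs for Section \ref{subsec:low}}

We first construct the class. Let $r=\lceil\log_2K\rceil$, and identify each arm $i$ with a distinct string $(i_1,\ldots,i_r)\in\{0,1\}^r$. Put
\[
\Lambda:=\lceil\log_2T\rceil+1,\qquad\epsilon:=\frac1{20}\Big(\frac K{T\Lambda^2}\Big)^{1/3}\le\frac1{20}.
\]
Let $\phi$ be the $4$-periodic triangle wave that equals $(3+x)/16$ on $[-1,1]$. It takes values in $[1/8,1/4]$ and has slopes $\pm1/16$. We use the following independent variables:
\begin{itemize}
\item a shift $\Theta$, uniform on $\{0,\ldots,2^{\Lambda-1}-1\}$;
\item centered Gaussians $G_{k,m}$ of variance $1/(50\Lambda)$, for $0\le k<\Lambda$ and $m\in\mathbb Z$;
\item fair bits $A_{h,0}(t)$ and $A_{h,1}(t)$ for $h\in[r]$, and variables $\zeta_i(t)$ that are uniform on $[0,1]$.
\end{itemize}
Let $W(t):=\sum_kG_{k,\lfloor(t+\Theta)/2^k\rfloor}$. The set of times at which a given Gaussian appears in this sum is called its \emph{cell}. Under $P_j$, source $i$ emits at round $t$ the bits
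\[
\big(A_{h,i_h}(t),\,A_{h,1-i_h}(t-1)\big)_{h\in[r]}\qquad\text{and}\qquad B_i(t):=\I\big[\zeta_i(t)\le\phi\big(W(t)+\epsilon\I[i=j]\big)\big].
\]
The class is $\{P_1,\ldots,P_K\}$, and its members are stationary. We denote by $P_0$ the law obtained when $\epsilon=0$.

\begin{lem}\label{lem:lowred}
This class has block redundancy $C\log(2n)\log(2nK)$.
\end{lem}
\begin{proof}
Let $|J|=n$ and $k=\lceil\log_2n\rceil$. Condition on $\Theta$, on the variables $A$ and $\zeta$ of the rounds before $J$, and on the Gaussians whose cells are not contained in $J$. These determine $X(J^-)$. The sum of the conditioned Gaussians is constant on each of the at most $2(k+1)$ maximal cells contained in $J$. So the conditional law of $X(J)$ depends only on $j$, on $\Theta\bmod2^k$, on the $2r$ bits $A$ of the round preceding $J$, and on at most $2(k+1)$ real numbers modulo $4$.

Round these numbers to multiples of $1/(nK)$. Since $\log\phi$ and $\log(1-\phi)$ are $\frac12$-Lipschitz, and $J$ contains $nK$ bits $B_i(t)$, each probability changes by a factor of at most $e^{1/2}$. There remain at most $K2^{k}4^r(4nK)^{2(k+1)}$ laws. Take $Q_J$ to be their uniform mixture.
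\end{proof}

\begin{lem}\label{lem:kl}
Fix a policy, let $\P_j$ be the law of $(U,Y)$ under $P_j$, and let $\nu_j$ be the number of maximal runs of consecutive plays of arm $j$. Then $\Dkl(\P_0\|\P_j)\le50\epsilon^2\Lambda^2\,\E_0\nu_j$ and $\Dkl(\P_j\|\P_0)\le50\epsilon^2\Lambda^2\,\E_j\nu_j$.
\end{lem}
\begin{proof}
Let $u(t)=\I[I(t)=j]$. The divergences can only grow if we also record $\Theta$, all the bits $A$, and the argument of $\phi$ for the played arm. This argument is $W(t)$ under $P_0$ and $W(t)+\epsilon u(t)$ under $P_j$.

Let $\Omega$ be the covariance matrix of $(W(t))_{t\in[T]}$ given $\Theta$, and write $\Omega^{-1}=M^\top M$ with $M$ lower triangular. Given the record before round $t$, the $t$th argument is Gaussian with the same variance under both laws, and its two means differ by $\epsilon(Mu)_t$ standard deviations. By the chain rule, each divergence is at most $\frac{\epsilon^2}2\E[u^\top\Omega^{-1}u]$, where the expectation is under its first argument.

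We have $\Omega=\Phi\Phi^\top/(50\Lambda)$, where the columns of $\Phi$ are the indicators of the cells. Hence $u^\top\Omega^{-1}u=50\Lambda\min\{\|z\|^2:\Phi z=u\}$. Every run is a disjoint union of at most $2\Lambda$ cells, so this minimum is at most $2\Lambda\nu_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Under $P_0$, the strings $B_i$ have a common PMF, which we write as $e^{-F}$. Since $\phi\in[1/8,1/4]$, changing a single bit from $0$ to $1$ increases $F$ by an amount in $[\log3,\log7]$.

Let $B_I$ be the string of $B$-bits that the player reads, and let $s$ be its number of switches. At each switch, at least one of the $A$-bits was already read in the previous round. Code the new $A$-bits uniformly, and code $B_I$ sequentially by $e^{-F}$. Under $P_j$, this gives
\[
H(Y\mid U)\le\E_j\big[(2rT-s)\log2+F(B_I)\big].
\]
Lemma~\ref{lem:kl}, applied to the policy that always plays $j$, gives
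\[
H(X_j)\ge2rT\log2+\E_jF(B_j)-50\epsilon^2\Lambda^2 .
\]
To compare the two expectations of $F$, we may let all arms use the same variable $\zeta(t)$ at round $t$, since this changes neither expectation. This variable is independent of $(I(t),W(t))$. Suppose that $I(t)\ne j$. If $|W(t)|\le1/2$, then $B_j(t)\ge B_I(t)$, with strict inequality with conditional probability $\epsilon/16$. Otherwise, $B_j(t)<B_I(t)$ with conditional probability at most $\epsilon/16$. Since $\P[|W(t)|>1/2]\le2e^{-25/4}$,
\[
\E_j\big[F(B_j)-F(B_I)\big]\ge\frac\epsilon{16}\Big(\log3\cdot\E_j[T-N_j(T)]-2e^{-25/4}\,T\log21\Big).
\]
Combining the last three displays,
\begin{equation}
R(T,P_j)\ge\E_j\Big[s\log2+\frac\epsilon{16}\big(T-N_j(T)\big)\Big]-\frac{\epsilon T}{1000}-50\epsilon^2\Lambda^2.\label{eq:lowreg}
\end{equation}

For large $T$ we have $\epsilon T\ge1$. Let $m=\lceil\epsilon T\rceil$ and $\mathcal E_j:=\{s<m,\ N_j(T)>T/2\}$. These events are disjoint. They are unchanged if the policy is forced to keep its arm after its $m$th switch, in which case $\sum_j\nu_j\le m+1\le3\epsilon T$. By Lemma~\ref{lem:kl} and the inequalities of Pinsker and Jensen,
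\[
\frac1K\sum_j\P_j[\mathcal E_j]\le\frac1K+\sqrt{\frac{75\epsilon^3T\Lambda^2}K}\le0.6 .
\]
Outside $\mathcal E_j$, the bracket in \eqref{eq:lowreg} is at least $\epsilon T/32$. So the average of $R(T,P_j)$ over $j$ is at least $\epsilon T/100-50\epsilon^2\Lambda^2$, which exceeds $\epsilon T/200$ for large $T$. Together with Lemma~\ref{lem:lowred}, this proves the theorem.
\end{proof}

\section{Proofs for Section \ref{subsec:up}}

Throughout this appendix, $\rho_k:=\rho(2^k)$. We begin with the consequences of \eqref{eq:red} for strings that are read adaptively.

\begin{lem}\label{lem:code}
Let $X\sim P\in\mathcal P$, let $J$ be an interval, and let $F$ be a function of $X(J^-)$. Let $a$ be a random sequence of arms such that, for $t\in J$, the arm $a(t)$ is determined by $F$ and by the earlier symbols of $X_a(J)$. Put
\[
r:=c_J(a)+\log\P\big[X_a(J)\mid F\big].
\]
Then $0\le\E[r\mid F]\le\rho(|J|)$ and $\E[|r|^3\mid F]^{1/3}\le\rho(|J|)+2$. Moreover, $\MI(X(J);X(J^-)\mid F)\le\rho(|J|)$.
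\end{lem}
\begin{proof}
Given $F$, the events $\{X_a(J)=y\}$ partition the possible values of $X(J)$, and $e^{-c_J(a)}$ is the $Q_J$-probability of the part that occurs. Hence $\E[e^{-r}\mid F]\le1$. It follows that $\E[r\mid F]\ge0$ and $\P[r\le-u\mid F]\le e^{-u}$, so the negative part of $r$ has conditional third moment at most $6<2^3$. Averaging \eqref{eq:red} over the pasts that are consistent with $F$ gives $r\le\rho(|J|)$. This proves the first two claims. The mutual information is at most $\E\Dkl(P_{X(J)\mid X(J^-)}\|Q_J)\le\rho(|J|)$.
\end{proof}

Next, we record three properties of nested probing.
\begin{enumerate}
\item[(P1)] On a marked block of level $r<k$, the sequence $\ov ak$ equals $\ov{a^r}r$, whatever $a$ is. So it reads the probe of that block.
\item[(P2)] The variables that generate $\mathcal F^k_t$, and hence $w^k_t$, are functions of $X([t-1])$ and of the seeds of the blocks of level below $k$ that end before $t$.
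\item[(P3)] Let $J\in\mathcal B_k$. Let $a$ be either $a^\ell$ with $\ell\ge k$, or a single arm determined by $\mathcal H_J:=(\theta,U,X(J^-))$. Then, for $t\in J$, the arm $\ov ak(t)$ is determined by $\mathcal H_J$ and by the symbols that $\ov ak$ has read earlier in $J$.
\end{enumerate}
Property (P1) is immediate from the definitions, and (P2) follows by induction on $k$. For (P3), note that a block that ends before $t\in J$ either ends before $J$ or is a proper descendant of $J$. In the first case its probe is determined by $\mathcal H_J$. In the second case, if it is marked, its probe has been read by (P1).

\begin{proof}[Proof of Proposition~\ref{prop:splice}]
Fix $\theta$ and all of $U$ except for the marks of level $k$. Let $J_1,\ldots,J_n$ be the blocks of level $k$, where $n=n_k$, and write $\gamma=\gamma_k$. Let $M_j$ and $O_j$ be the strings read in $J_j$ by $\ov{i^*}k$ and by $\ov{a^k}k$, respectively. By (P2), they do not depend on the marks of level $k$. If $A\subseteq[n]$ is the set of marked indices, then $\ov{i^*}{k+1}$ reads the string $Z$ given by $Z_j=O_j$ for $j\in A$ and $Z_j=M_j$ for $j\notin A$.

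Let $F_j$ consist of the probes of the marked blocks of level below $k$ that precede $J_j$. It is a function of $X(J_j^-)$. By (P1), it is also a function of $M_{<j}$, and a function of $Z_{<j}$. Given $F_j$, the pair $(M_j,O_j)$ is a function of $X(J_j)$, and both sequences of arms satisfy the assumption of Lemma~\ref{lem:code} with $F=F_j$.

For a fixed $A$, the pairs $(Z,M_A)$ and $(M,O_A)$ contain the same variables. Hence
\[
H(Z)+\sum_{j\in A}H(M_j\mid O_j,F_j)\ \ge\ H(M,O_A)\ \ge\ H(M)+\sum_{j\in A}H(O_j\mid M,O_{<j}).
\]
Each index belongs to $A$ with probability $\gamma$, and none of the summands depends on $A$. Averaging gives
\begin{equation}
\E_AH(Z)\ge H(M)+\gamma H(O\mid M)-\gamma\sum_j\big[H(M_j,O_j\mid F_j)-H(O_j\mid F_j)\big].\label{eq:splice}
\end{equation}
By the last claim of Lemma~\ref{lem:code},
\[
\sum_jH(M_j,O_j\mid F_j)\le\sum_jH\big(M_j,O_j\mid X(J_j^-)\big)+n\rho_k\le H(M,O)+n\rho_k .
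\]
Substituting this into \eqref{eq:splice} yields
\[
H(M)-\E_AH(Z)\le\gamma\Big[H(M)-\sum_jH(O_j\mid F_j)+n\rho_k\Big].
\]
By the first claim of Lemma~\ref{lem:code}, we have $H(O_j\mid F_j)\ge\E c_{J_j}(\ov{a^k}k)-\rho_k$, and also $H(M)\le\sum_jH(M_j\mid F_j)\le\sum_j\E c_{J_j}(\ov{i^*}k)$. Averaging over the variables that were fixed completes the proof.
\end{proof}

For the proof of Proposition~\ref{prop:ts}, we split each code length into contributions of the different scales. For $J\in\mathcal B_k$, define
\[
D_J(a):=c_J\big(\ov ak\big)-\sum_{J'\text{ child of }J}c_{J'}\big(\ov ak\big),
\]
where the sum is empty if $k=0$. A code length can be of order $2^k$, but $D_J$ is much smaller.

\begin{lem}\label{lem:D}
For $J\in\mathcal B_k$ and $a$ as in (P3), it holds that $\E[|D_J(a)|^3\mid\mathcal H_J]^{1/3}\le9\rho_k$.
\end{lem}
\begin{proof}
We condition on $\mathcal H_J$ throughout. If $k=0$, then $D_J(a)$ is the variable $r$ of Lemma~\ref{lem:code} plus the self-information of one symbol. The latter exceeds $\log S+u$ with probability at most $e^{-u}$. So the norm is at most $\rho_0+\log S+4\le9\rho_0$.

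If $J$ has a single child, then $D_J(a)=0$. Otherwise, let $M_1,M_2$ be the strings read in its children $J_1,J_2$. Omitting the argument $\ov ak$, we have
\[
D_J(a)=\big(c_J+\log\P[M_1,M_2]\big)-\big(c_{J_1}+\log\P[M_1]\big)-\big(c_{J_2}+\log\P[M_2\mid M_1]\big).
\]
By (P3), Lemma~\ref{lem:code} applies to the first two terms with $F=X(J^-)$, and to the third with $F=(X(J^-),M_1)$. So the norm is at most $3(\rho_k+2)\le9\rho_k$.
\end{proof}

The next lemma shows that posterior sampling changes its arm in only a few blocks, at every scale. For a block $J=\{s,\ldots,s'-1\}$, define
\[
\omega^\ell_J:=\E\sum_i\Big(\max_{s\le t\le s'}w^\ell_t(i)-\min_{s\le t\le s'}w^\ell_t(i)\Big).
\]

\begin{lem}\label{lem:lazy}
Let $k\le\ell\le L$. For each $J\in\mathcal B_k$, the probability that $a^\ell$ is not constant on $J$ is at most $\omega^\ell_J$. Moreover, $\sum_{J\in\mathcal B_k}\omega^\ell_J\le4\sqrt{Kn_k}$.
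\end{lem}
\begin{proof}
On $J$, the sequence $a^\ell$ uses a single vector $E$ of exponential variables, which is independent of the process $w^\ell$ by (P2). Let $\overline w(i)$ and $\underline w(i)$ be the maximum and the minimum in the definition of $\omega^\ell_J$. If $E(i)/\underline w(i)<E(i')/\overline w(i')$ for all $i'\ne i$, then $a^\ell\equiv i$ on $J$. Given $w^\ell$, this has probability at least $\underline w(i)/\sum_{i'}\overline w(i')$. Summing over $i$ and using $\sum_{i'}\overline w(i')\ge1$ proves the first claim.

Each $w^\ell_t(i)$ is a martingale in $t$. By Doob's inequality, $\omega^\ell_J\le4\sum_i\|w^\ell_{s'}(i)-w^\ell_s(i)\|_{L^2}$. The increments over different blocks are orthogonal, so their second moments sum to at most $\E[w^\ell_{T+1}(i)^2]\le\P[i^*=i]$. Two applications of the Cauchy--Schwarz inequality give $\sum_J\omega^\ell_J\le4\sum_i\sqrt{n_k\P[i^*=i]}\le4\sqrt{Kn_k}$.
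\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ts}]
Let $J\in\mathcal B_k$ with $k\ge1$. On a marked child of $J$, the sequence $\ov ak$ does not depend on $a$. On an unmarked child, it equals $\ov a{k-1}$. Expanding recursively, we obtain for every $\bar J\in\mathcal B_\ell$ that
\[
c_{\bar J}\big(\ov{i^*}\ell\big)-c_{\bar J}\big(\ov{a^\ell}\ell\big)=\sum_Jf_J\cdot\big(D_J(i^*)-D_J(a^\ell)\big).
\]
Here $J$ runs over $\bar J$ and its descendants, and $f_J$ is the indicator that no block on the path from $J$ (included) to $\bar J$ (excluded) is marked. No block on this path ends before a round of $J$. So, by (P2), $f_J$ is independent of $D_J(i^*)-D_J(a^\ell)$. Consequently,
\[
\Delta_\ell=\sum_{k=0}^\ell G_k\prod_{r=k}^{\ell-1}(1-\gamma_r),\qquad\text{where}\quad G_k:=\sum_{J\in\mathcal B_k}\E\big[D_J(i^*)-D_J(a^\ell)\big].
\]
Lemma~\ref{lem:D} gives $G_\ell\le18n_\ell\rho_\ell$. It remains to prove that
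\begin{equation}
G_k\le C\rho_k\,\kappa^{1/3}n_k^{2/3}\qquad\text{for }k<\ell.\label{eq:Gk}
\end{equation}

Fix $k<\ell$ and $J=\{s,\ldots,s'-1\}\in\mathcal B_k$. Abbreviate $\Lambda=9\rho_k$, $D_i=D_J(i)$, $e_i=\I[i^*=i]$, and
\[
w_i=w^\ell_s(i),\qquad w_i'=w^\ell_{s'}(i),\qquad v_i=w^k_s(i),\qquad v_i'=w^k_{s'}(i).
\]
The variables $e_i,w_i,v_i$ are determined by $\mathcal H_J$. Since $\mathcal F^k_s\subseteq\mathcal F^\ell_s$,
\begin{equation}
\E[e_i\mid\mathcal F^k_s]=\E[w_i\mid\mathcal F^k_s]=v_i.\label{eq:tower}
\end{equation}
In particular, $e_i=w_i=0$ almost surely on $\{v_i=0\}$, and we set all ratios with denominator $v_i$ to zero on that event.

\emph{Step 1: Freezing the arm.} The variables $D_J(a^\ell)$ and $D_{a^\ell(s)}$ coincide unless $a^\ell$ changes within $J$. By H\"older's inequality and Lemmas~\ref{lem:D} and~\ref{lem:lazy}, their expectations differ by at most $2\Lambda(\omega^\ell_J)^{2/3}$. The exponential variables of level $\ell$ are independent of $(w_i,D_i)_i$, so $\E D_{a^\ell(s)}=\E\sum_iw_iD_i$. Thus
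\begin{equation}
\E\big[D_J(i^*)-D_J(a^\ell)\big]\le\E\sum_i(e_i-w_i)D_i+2\Lambda(\omega^\ell_J)^{2/3}.\label{eq:step1}
\end{equation}

\emph{Step 2: An observable estimate.} Define
\[
\hat D_i:=\frac{\xi_J\,\I[a^k\equiv i\text{ on }J]}{\gamma_kv_i}\,D_i,\qquad q_i:=\frac{\P\big[a^k(s)=i,\ a^k\text{ changes within }J\mid\mathcal F^k_{s'}\big]}{v_i}\in[0,1].
\]
If $J$ is marked and $a^k\equiv i$ on $J$, then $D_i$ can be computed from the probe of $J$ and the arms that it uses. Hence $\hat D_i$ is $\mathcal F^\ell_{s'}$-measurable. By (P2), the seed $(\xi_J,E_J)$ is independent of the variables $(e_i,w_i,D_i)_i$ together with $\mathcal F^k_{s'}$. Averaging over this seed turns $\hat D_i$ into $(1-q_i)D_i$ on $\{v_i>0\}$, and turns $\hat D_i^2$ into at most $D_i^2/(\gamma_kv_i)$. Using also $\E[e_i\mid\mathcal F^\ell_{s'}]=w'_i$, we obtain
\begin{equation}
\E\sum_i(e_i-w_i)D_i=\E\sum_i(w'_i-w_i)\hat D_i+\E\sum_i(e_i-w_i)q_iD_i.\label{eq:step2}
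\end{equation}

\emph{Step 3: The first term of \eqref{eq:step2}.} By Lemma~\ref{lem:D} and \eqref{eq:tower},
\[
\E\sum_i(w_i'+w_i)\hat D_i^2=\E\sum_i(e_i+w_i)\hat D_i^2\le\frac{\Lambda^2}{\gamma_k}\,\E\sum_i\frac{e_i+w_i}{v_i}\le\frac{2K\Lambda^2}{\gamma_k}.
\]
In addition, $\sum_i(w'_i-w_i)^2/(w'_i+w_i)\le2\sum_i(\sqrt{w'_i}-\sqrt{w_i})^2\le2\Dkl(w'\|w)$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:step2} is at most $2\Lambda\sqrt{K\,\E\Dkl(w'\|w)/\gamma_k}$. Now $\E\Dkl(w'\|w)=H(i^*\mid\mathcal F^\ell_s)-H(i^*\mid\mathcal F^\ell_{s'})$, and these differences sum over $J\in\mathcal B_k$ to at most $\log K$. The total contribution of this term to $G_k$ is therefore at most
\begin{equation}
2\Lambda\sqrt{\kappa n_k/\gamma_k}=2\Lambda\kappa^{1/3}n_k^{2/3}.\label{eq:step3}
\end{equation}

\emph{Step 4: The second term of \eqref{eq:step2}.} Since $q_i$ is $\mathcal F^k_{s'}$-measurable, $\E[e_iq_i]=\E[w_i'q_i]=\E[v_i'q_i]$. By Lemma~\ref{lem:lazy}, $\E\sum_iv_iq_i\le\omega^k_J$. Together with $\E\|v'-v\|_1\le\omega^k_J$ and $\E\|w'-w\|_1\le\omega^\ell_J$, this gives $\E\sum_i(e_i+w_i)q_i\le4\omega^k_J+\omega^\ell_J$. By H\"older's inequality, $q_i\le1$ and Lemma~\ref{lem:D},
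\begin{align}
\E\sum_i(e_i-w_i)q_iD_i&\le\Big(\E\sum_i(e_i+w_i)|D_i|^3\Big)^{1/3}\Big(\E\sum_i(e_i+w_i)q_i\Big)^{2/3}\nonumber\\
&\le2^{1/3}\Lambda\big(4\omega^k_J+\omega^\ell_J\big)^{2/3}.\label{eq:step4}
\end{align}

Finally, concavity and Lemma~\ref{lem:lazy} give
\[
\sum_{J\in\mathcal B_k}\big(4\omega^k_J+\omega^\ell_J\big)^{2/3}\le n_k^{1/3}\big(20\sqrt{Kn_k}\big)^{2/3}\le C\kappa^{1/3}n_k^{2/3}.
\]
This bounds the sums over $J$ of \eqref{eq:step4} and of the last term of \eqref{eq:step1}. Adding \eqref{eq:step3} proves \eqref{eq:Gk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are finitely many deterministic policies, their regrets are bounded, and the regret of a randomized policy is an average of theirs. By the minimax theorem, $R^*(T,\mathcal P)$ is the supremum, over finitely supported priors, of the least Bayesian regret.

Fix such a prior and use nested probing. For $k<L$ we have $n_k\ge2$, and so $\kappa<n_k\le2T/2^k$. It follows that $2^L\le4T/\kappa$, and that $n_k\le4T/2^k$ for all $k\le L$. Also, $\gamma_k\le(\kappa2^k/T)^{1/3}$ for $k<L$, so $\sum_{k\le L}\gamma_k\le C$. Lastly, $\gamma_kn_k\le\kappa^{1/3}n_k^{2/3}$ for all $k\le L$. Propositions~\ref{prop:splice} and~\ref{prop:ts} now give
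\[
V_0-V_{L+1}\le\sum_{\ell=0}^L\gamma_\ell\Big(20n_\ell\rho_\ell+C\sum_{k<\ell}\rho_k\kappa^{1/3}n_k^{2/3}\Big)\le C\sum_{k=0}^L\rho_k\kappa^{1/3}n_k^{2/3},
\]
which implies \eqref{eq:mainbound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The upper bounds follow from Theorems~\ref{thm:ind} and~\ref{thm:main}. For $K=2$, the lower bounds follow from Proposition~\ref{prop:indlow} and Theorem~\ref{thm:low}, because $C\log(2n)\log(4n)\le An^\beta$ for large $A$. For $K>2$, add constant sources. They do not help: a policy that reads and ignores source~1 instead of a constant source collects at least as much entropy.
\end{proof}

\section{Proofs for Section \ref{sec:ratio}}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $\alpha=1-1/K$ and $\sigma\in\Sigma$. Given $(U,Y)$, the symbol $X_{\sigma(t)}(t)$ is known if $I(t)=\sigma(t)$. Otherwise, it can be coded with length $g_t(\sigma(t))$. Therefore
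\begin{align*}
H(X_\sigma)&\le H(Y\mid U)+H(X_\sigma\mid U,Y)\\
&\le H(Y\mid U)+\E\sum_t\I[I(t)\ne\sigma(t)]\,g_t(\sigma(t))=H(Y\mid U)+\E\sum_tu_t(\sigma(t)).
\end{align*}
Inequality \eqref{eq:pflat} is equivalent to $w_t(i)(1-p_t(i))\le\alpha p_t(i)$, and so $w_t(i)u_t(i)\le\alpha p_t(i)g_t(i)$. Proposition~\ref{prop:ew} then gives $H(X_\sigma)\le(1+\alpha)H(Y\mid U)+\Gamma$. It remains to note that $1/(1+\alpha)=K/(2K-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratiolow}]
Let $\mathcal X$ be the field with $S$ elements, where $S$ is prime, and let $n$ be a multiple of $W$. Put $r=\lceil(1-1/K)n\rceil$, $d=r+\lceil Kn/\log_2S\rceil$ and $T=n+d$. Choose vectors $v_{i,t}\in\mathcal X^d$, for $i\in[K]$ and $t\in[n]$, such that any $r$ of them are linearly independent. They can be chosen one at a time, since each choice must avoid at most $2^{Kn}S^{r-1}<S^d$ vectors.

Split the first $n$ rounds into $W$ windows of equal length. For $\theta\in[K]^W$, define $P_\theta$ as follows, with $Z$ uniform on $\mathcal X^d$. In window $h$, source $\theta_h$ emits fresh uniform symbols, and every other source $i$ emits the inner product of $v_{i,t}$ and $Z$. In the last $d$ rounds, all the sources emit the coordinates of $Z$. The schedule that follows $\theta$, and then keeps its last arm, reads $T$ independent uniform symbols.

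Fix a policy, and let $G$ be the number of fresh symbols that it reads. Then
\[
H(Y\mid U)\le H(Z)+H(Y\mid U,Z)=(d+\E_\theta G)\log S .
\]
Let $P_0$ be the law under which all the symbols are independent and uniform. For fixed $\theta$ and $U$, an outcome of the first $n$ observations with $G\ge n-r$ involves at most $r$ of the vectors $v_{i,t}$. It therefore has probability $S^{-n}$ under both $P_\theta$ and $P_0$. Hence
\[
\E_\theta G\le\E_\theta\max\{G,n-r\}=\E_0\max\{G,n-r\}.
\]
Now draw $\theta$ uniformly. Under $P_0$, the played arms are independent of $\theta$. Given these arms, $G$ is a sum of $W$ independent variables with values in $[0,n/W]$, and its mean is $n/K\ge n-r$. So the average of $\E_\theta G$ is at most $n/K+n/\sqrt W$. For some $\theta$, therefore,
\[
\frac{H(Y\mid U)}{T\log S}\le\frac{d+n/K+n/\sqrt W}{n+d}.
\]
As $n\to\infty$, we have $d/n\to1-1/K+K/\log_2S$. For large $S$ and $W$, the limit of the right side is below $K/(2K-1)+\epsilon$.

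For the second claim, take $W=1$ and $r=n$. The average of $\E_\theta G$ is then $n/K$, and the ratio $(d+n/K)/(n+d)$ is below $(K+1)/(2K)+\epsilon$ for large $S$ and $n$.
\end{proof}

\end{document}
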